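# A Sharp Batch-Size Threshold for Straggler-Resilient Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Personalized federated learning* trains a representation shared by $N$ clients, together with a small head for each client. The SRPFL algorithm of Tziotis, Shen, Pedarsani, Hassani and Mokhtari learns a linear representation to accuracy of order $N^{-1/2}$ in wall clock time $O(\log N)$, provided that each client uses batches of $m=\Omega(\log N)$ samples. We show that this logarithm is necessary, and we determine its constant. Write $m=\beta\log_{3/2}N$. For $\beta>1$, logarithmic time suffices under every feature distribution that their assumptions allow. For $\beta<1$, there is an allowed distribution on which SRPFL has error at least $N^{-(1+\beta)/4-o(1)}$. On it, *every* schedule of clients and admissible step sizes needs time $N^{1-\beta-o(1)}$ to get from constant error to the target. The obstruction also affects the training objective: the worst-case error of joint least squares is exactly $N^{-(1+\beta)/4+o(1)}$. With bounded local samples its rate is therefore $N^{-1/4}$, although $N^{-1/2}$ is statistically attainable.

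## 1 Introduction

Federated systems face two kinds of heterogeneity: clients hold different data, and they compute at different speeds. SRPFL [1] handles the first with a shared representation. It handles the second by training on the fastest clients and repeatedly doubling their number. Doubling works because the error settles at a noise floor of order $n^{-1/2}$ when $n$ clients participate.

That noise floor is proved for batch sizes $m\gtrsim\max\{\log N,\,d/n_0\}$, where $d$ is the feature dimension and $n_0$ is the initial number of clients. The term $\log N$ comes from a union bound, and it looks removable. It asks each client for more data as the network grows, whereas spectral estimators need only two samples per client [6].

We show that it cannot be removed. A client whose batch misses one direction of the representation fits its head to label noise. Its gradient then *grows* as the server approaches the truth, and a vanishing fraction of such clients determines the error. Our contributions are as follows.

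1. **Sharp Threshold.** The critical batch size is $\log_{3/2}N$. Above it, SRPFL needs logarithmic time. Below it, the noise floor is polynomially larger and every schedule needs polynomial time. This holds even for adaptive schedules that know the ground truth.
2. **Rate of Least Squares.** We determine the worst-case error exponent of the empirical risk minimizer below the threshold. The lower bound covers all stationary points, so an exact solver does not avoid it.
3. **A Repair.** If clients discard ill-conditioned batches, a constant batch size restores the accuracy and the logarithmic time at any fixed noise level.

### 1.1 Related Work

**Data heterogeneity.** SRPFL uses FedRep [2] as its subroutine. The analyses in [1, 2, 3] all assume $m\gtrsim\log N$. Thekumparampil et al. [3] proposed discarding ill-conditioned tasks, and our repair is a version of their idea. Their guarantee is for Gaussian features and still requires $m\gtrsim\sigma^2\log N$ at noise level $\sigma$.

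The bounds for empirical risk minimization in [4, 5] do not vanish as $N\to\infty$ with $m$ fixed. Niu et al. [6] attain the rate $N^{-1/2}$, up to logarithms, with a spectral estimator for sub-Gaussian features and $m\ge2$. The recent sharp results for linear regression in [7, 8] assume well-conditioned local design matrices.

The closest negative result is that of Zhang et al. [9], who show that the FedRep gradient is *biased* for non-isotropic features. Our features are isotropic and identically distributed across clients, and the failure comes from variance. We know of no earlier proof that the logarithm is necessary for these methods, or that joint least squares has a fourth-root rate.

**System heterogeneity.** Doubling the set of participants was introduced in FLANP [10]. Wall clock lower bounds for parallel optimization, such as [11], use gradient oracles of bounded variance. Here the variance diverges near the solution.

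**Tools.** Units with nearly singular designs are a known source of irregular rates for average effects in panel data [12]. The three-point distribution in our example appears in [13]. Using a negative power of the distance as a potential is a classical way to prove transience [14].

## 2 Problem Formulation and Setup

**Common Representation.** Client $i\in[N]$ draws independent samples
$$y=\langle x,\theta_i\rangle+z,\qquad \theta_i=B^*w_i^*,\qquad z\sim\mathcal N(0,\sigma^2),$$
where $z$ is independent of $x$ and $\sigma>0$. We keep the following assumptions from [1].

**Assumption 2.1** (Design). The features have a common distribution with mean $0$ and covariance $I_d$, and $\mathbb Ee^{\langle v,x\rangle}\le e^{\|v\|^2/2}$ for all $v$.

**Assumption 2.2** (Normalization). The matrix $B^*\in\mathbb R^{d\times k}$ has orthonormal columns, and $\|w_i^*\|=\sqrt k$.

Let $P_B$ project onto the column space of $B$, and let $P_B^\perp=I-P_B$. The error is the principal angle distance $\operatorname{dist}(B,B^*)=\|P_B^\perp B^*\|$.

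Fix $\mu\in(0,1]$. A set $\mathcal I$ of clients is *diverse* if
$$\Sigma_{\mathcal I}:=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}w_i^*w_i^{*\top}\succeq\mu I_k .$$
In [1], every set of at least $n_0$ clients is assumed diverse. We need this only for the sets that are used.

**System Model.** Computation times are i.i.d. exponential with mean one and are independent of the data. They may be redrawn between rounds. A round lasts as long as its slowest participant, plus a constant communication cost $\mathcal C>0$.

We treat $k,\sigma,\mu$ as fixed. Positive constants $c,C,m_0,d_0$ may depend on them and on any parameter that a statement declares fixed. Throughout,
$$p:=(2/3)^m .$$

## 3 SRPFL and General Schedules

A round starts from an orthonormal matrix $B$ and uses a set $\mathcal I$ of $n$ clients and a step size $\eta$. Each $i\in\mathcal I$ draws a fresh batch $X_i\in\mathbb R^{m\times d}$, $y_i\in\mathbb R^m$. The update is
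$$\hat w_i=(X_iB)^\dagger y_i,\qquad G_i=-\frac1mX_i^\top(y_i-X_iB\hat w_i)\hat w_i^\top,\qquad G=\frac1n\sum_{i\in\mathcal I}G_i .$$
The next iterate $B^+$ is an orthonormal basis for the columns of $B-\eta G$. The normal equations give $B^\top G_i=0$.

**Schedules.** A round is *admissible* if $\mathcal I$ is diverse, $n\ge64k/\mu$, and $0<\eta\le1/(8\|\Sigma_{\mathcal I}\|)$. This includes all step sizes allowed in [1]. Note that $1\le\|\Sigma_{\mathcal I}\|\le k$.

A *schedule* is any rule for choosing admissible rounds. It may use the past, the speeds and the true parameters, but not the batches of the current round.

**The Doubling Schedule.** SRPFL uses a fixed step size $\eta$. In stage $j=0,1,\dots,\lceil\log_2(N/n_0)\rceil$ it uses the fastest $\min\{2^jn_0,N\}$ clients. We take $d\le n_0\le N/2$ and assume that these rounds are admissible.

Let $\tau$ be the least integer with $(1-\eta\mu/4)^\tau\le1/4$. Stage $0$ has $\tau\lceil\log_2(2n_0/d)\rceil$ rounds, and each later stage has $\tau$ rounds. The target accuracy is
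$$\epsilon_N:=\sqrt{d/N}.$$
Up to a constant, this is the target of [1] when $n_0=d$.

**Remark 3.1** (Guarded update). In the update with *guard* $\ell\in(0,1/2]$, client $i$ replaces $G_i$ by zero unless $B^\top X_i^\top X_iB\succeq\ell mI_k$. Updates are unguarded unless we say otherwise.

## 4 The Threshold in the Linear Representation Case

**The hard instance.** Let the coordinates of $x$ be independent. The first equals $0$ with probability $2/3$, and $\pm\sqrt3$ with probability $1/6$ each. The others are standard Gaussian. This *hard design* satisfies Assumption 2.1, because $x_1$ is symmetric and $\mathbb Ex_1^{2j}=3^{j-1}\le(2j-1)!!$ for $j\ge1$.

The *hard instance* has this design, $B^*=[e_1,\dots,e_k]$, and heads in $\{\pm\sqrt k\,e_j:j\le k\}$. For $k=1$ it satisfies the design, diversity and normalization assumptions of [1] for every $n_0$, with condition number one. Put
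$$s(B):=\|P_B^\perp e_1\|\le\operatorname{dist}(B,B^*).$$
We study the hard instance in the range
$$m\ge m_0,\qquad d_0\le d\le(3/2)^{m/4},\tag{1}$$
which allows $d$ to be much larger than $m$.

Call a client *blind* in a round if the first column of its batch is zero. This has probability $p$. Heuristically, a blind client sends a gradient of size $\sqrt d/(ms)$ in a random direction. After averaging, these gradients have size $\sqrt{dp/n}/(ms)$, while the pull towards $B^*$ has size $s$. The two balance at $s^4\approx dp/(m^2n)$.

### 4.1 Theoretical Results

**Noise Floor.** A single round raises the error to this level, however accurate the current iterate is.

**Theorem 4.1.** *Fix $\eta,\delta>0$. There is $c>0$ such that the following holds on the hard instance under (1). For every $B$ with $s(B)>0$, and every admissible round with step size $\eta$ and $n\ge\max\{d,1/(cp)\}$ clients,*
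$$\mathbb P\Big(\operatorname{dist}(B^+,B^*)\ge c\Big(\frac{dp}{m^2n}\Big)^{1/4}\Big)\ge1-\delta .$$

**Wall Clock Time.** Smaller steps average out more noise, and smaller sets of clients contain fewer blind ones. The next theorem limits what any combination of the two can achieve. A round with $n$ clients counts as $n$ client updates.

**Theorem 4.2.** *Consider the hard instance under (1), and let $s(B^0)>0$. For every schedule and all $\epsilon,S>0$, the probability that some iterate reached within $S$ client updates has error at most $\epsilon$ is at most*
$$\epsilon^4\Big(\frac1{s(B^0)^4}+\frac{Cm^2S}{dp}\Big).$$

For fixed $m$, the number of client updates must therefore grow like $\epsilon^{-4}$, the square of the usual $\epsilon^{-2}$.

**Logarithmic Time.** No design allowed by Assumption 2.1 has a larger threshold.

**Theorem 4.3.** *Let Assumptions 2.1 and 2.2 hold, and fix $\eta$. Run SRPFL from $B^0$ with $\|P_{B^0}^\perp B^*\|_F\le1/2$, and let $\hat B$ be its output. The expected wall clock time is $O(\log N)$.*

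*(a) Fix a guard $\ell$. For $m\ge m_0$, the guarded algorithm satisfies*
$$\mathbb P\big(\operatorname{dist}(\hat B,B^*)>\epsilon_N\big)\le C\Big(\frac1m+\frac dN\Big).$$

*(b) Fix $\iota\in(0,1/3)$. For $m\ge m_0$, the unguarded algorithm satisfies the same bound with the additional term $C(2/3+\iota)^mN\log N$.*

**Corollary 4.4** (Sharp threshold). *Fix $\beta>0$. Let $N\to\infty$ with $m=\lceil\beta\log_{3/2}N\rceil$ and $d_0\le d\le N^{o(1)}$. The following hold with probability tending to one.*

*(a) If $\beta>1$, then SRPFL, started as in Theorem 4.3, attains error $\epsilon_N$ under every allowed design. Its expected time is $O(\log N)$.*

*(b) If $\beta<1$, then on the hard instance the output of SRPFL has error at least $N^{-(1+\beta)/4-o(1)}$, for every initialization.*

*(c) If $\beta<1$ and $s(B^0)\ge1/4$, then on the hard instance every schedule needs time at least $N^{1-\beta-o(1)}$ to attain error $\epsilon_N$. For $k=1$ and $1/4\le s(B^0)\le1/2$, the exponent $1-\beta$ is exact.*

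**Remark 4.5.** The hard design has Gaussian moments up to order four, so $\mathbb E[y^2xx^\top]=(k+\sigma^2)I+2\theta_i\theta_i^\top$. By Chebyshev's inequality and the Davis–Kahan theorem, the moment initialization of [1] has error $O_{\mathbb P}(d/\sqrt{mN})$. Below the threshold, SRPFL thus returns an answer polynomially *worse than its own initialization*.

**The Training Objective.** Now let each client hold a single batch. After the heads are minimized out, the empirical risk of [1] is proportional to
$$\mathcal L(B)=\sum_{i=1}^N\min_w\|y_i-X_iBw\|^2 .$$
The infimum need not be attained, so we call an orthonormal $\hat B$ a *least-squares solution* if $\mathcal L(\hat B)\le\inf\mathcal L+1$.

**Theorem 4.6.** *Fix $d\ge k+2$, $\delta>0$ and $\iota\in(0,1/3)$. Let Assumptions 2.1 and 2.2 hold, let $[N]$ be diverse, and let $m_0\le m\le N$.*

*(a) With probability at least $1-\delta$, every least-squares solution satisfies*
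$$\operatorname{dist}(\hat B,B^*)^2\le\frac Cm\left(\frac{\log N}N+\sqrt{\frac{(2/3+\iota)^m\log N}N}\right).$$

*(b) Take the hard design and suppose that $Np\ge Cm^2$. There is $B^*$ such that, with probability at least $1-\delta$, every least-squares solution and every stationary point $\hat B$ of $\mathcal L$ satisfies*
$$\operatorname{dist}(\hat B,B^*)\ge\frac cm\Big(\frac pN\Big)^{1/4}.$$

For $m\sim\beta\log_{3/2}N$ with $0<\beta<1$, the worst-case rate of least squares is therefore $N^{-(1+\beta)/4+o(1)}$. For fixed $m\ge m_0$ it is $N^{-1/4}$, up to a factor $(\log N)^{1/4}$.

**Remark 4.7** (Scope). The lower bounds concern exact least-squares heads and the unregularized objective. By Theorem 4.3(a) and [6], they do not extend to all estimators. The base $3/2$ comes from the normalization in Assumption 2.1. We do not know whether another design forces a larger exponent in Corollary 4.4(c).

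## References

[1] I. Tziotis, Z. Shen, R. Pedarsani, H. Hassani, A. Mokhtari. Straggler-resilient personalized federated learning. arXiv:2206.02078, 2022.

[2] L. Collins, H. Hassani, A. Mokhtari, S. Shakkottai. Exploiting shared representations for personalized federated learning. ICML, 2021.

[3] K. K. Thekumparampil, P. Jain, P. Netrapalli, S. Oh. Sample efficient linear meta-learning by alternating minimization. arXiv:2105.08306, 2021.

[4] S. Du, W. Hu, S. Kakade, J. Lee, Q. Lei. Few-shot learning via learning the representation, provably. ICLR, 2021.

[5] N. Tripuraneni, C. Jin, M. Jordan. Provable meta-learning of linear representations. ICML, 2021.

[6] X. Niu, L. Su, J. Xu, P. Yang. Learning with shared representations: statistical rates and efficient algorithms. arXiv:2409.04919, 2024.

[7] T. Cai, A. Chakraborty, S. Kpotufe. The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713, 2026.

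[8] S. Ding, F. Du, C. Fang. Near-optimal and efficient first-order algorithm for multi-task learning with shared linear representation. arXiv:2605.00473, 2026.

[9] T. Zhang, L. Toso, J. Anderson, N. Matni. Sample-efficient linear representation learning from non-IID non-isotropic data. arXiv:2308.04428, 2023.

[10] A. Reisizadeh, I. Tziotis, H. Hassani, A. Mokhtari, R. Pedarsani. Straggler-resilient federated learning: leveraging the interplay between statistical accuracy and system heterogeneity. IEEE J. Sel. Areas Inf. Theory, 2022.

[11] A. Tyurin, P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. NeurIPS, 2023.

[12] B. Graham, J. Powell. Identification and estimation of average partial effects in "irregular" correlated random coefficient panel data models. Econometrica, 2012.

[13] D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. J. Comput. Syst. Sci., 2003.

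[14] J. Lamperti. Criteria for the recurrence or transience of stochastic process I. J. Math. Anal. Appl., 1960.

[15] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[16] R. Pollack, M.-F. Roy. On the number of cells defined by a set of polynomials. C. R. Acad. Sci. Paris, 1993.

## Appendix A: Lower Bounds for SRPFL

We write $V=O_*(a)$ if for every $q\ge1$ we have $\|V\|_{L^q}\le C_qa$ for all $m\ge m_q$. The bound must be uniform in $d$, in the iterate and in the round. Such bounds multiply, by Hölder's inequality. Only finitely many values of $q$ are used, so a single $m_0$ suffices.

**Lemma A.1.** *For any vector $\theta$, put $q=P_B^\perp\theta+\eta GB^\top\theta$. Then*
$$\frac{\|q\|^2}{1+\eta^2\|G\|^2}\le\|P_{B^+}^\perp\theta\|^2\le\|q\|^2 .$$

*Proof.* The upper bound follows from $q=\theta-(B-\eta G)B^\top\theta$. Since $B^\top G=0$ and $B^\top q=0$, the vector $q+\eta BG^\top q$ is orthogonal to the columns of $B-\eta G$. Its inner product with $\theta$ is $\|q\|^2$, and its squared norm is at most $(1+\eta^2\|G\|^2)\|q\|^2$. This gives the lower bound. ∎

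For the rest of this appendix we work on the hard instance under (1). Let $s=s(B)>0$ and $\bar s=\sqrt{1-s^2}$. The update does not depend on the choice of orthonormal basis, so we may take $B=[b,B']$ with
$$b=\bar se_1+sv,\qquad v\perp e_1,\quad\|v\|=1,\qquad B'\perp e_1,v .$$
Put $u=-se_1+\bar sv$. Then $u\perp B$ and $e_1=\bar sb-su$.

Call a client *aligned* if $\theta_i=\pm\sqrt k\,e_1$. Write $\hat w_i=(\omega_i,\omega_i')$ with $\omega_i\in\mathbb R$, and let $y_i^\perp=y_i-X_iB\hat w_i$. Define
$$A_i=-\frac{\omega_i\langle X_iu,y_i^\perp\rangle}m,\qquad U_i=\frac{\omega_i^2\|y_i^\perp\|^2}m .$$
Thus $A_i$ is the component along $u$ of the first column of $G_i$.

**Lemma A.2.**

*(a) We have $A_i=O_*(s+m^{-1/2})$, $\omega_i=O_*(1/s)$, $\|\omega_i'\|=O_*(1)$ and $\|y_i^\perp\|=O_*(\sqrt m)$.*

*(b) For aligned clients, $\mathbb EA_i=ks(\bar s+o(1))$ as $m\to\infty$, uniformly in $B$. For other clients, $-Cs\le\mathbb EA_i\le Cs/m$.*

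*(c) For aligned clients,*
$$\mathbb P\Big(U_i\ge\frac c{ms^2}\Big)\ge\frac p2,\qquad \mathbb EU_i\le C\Big(1+\frac p{ms^2}\Big),\qquad \mathbb EU_i^{-1/8}\le Cm^{1/8}.$$
*If $s\le m^{-1/2}$, then $\mathbb EU_i^{-1/8}\le C$.*

*Proof.* Drop the index $i$. The quantities $\xi=Xe_1$, $\gamma=Xv$ and $\Gamma=XB'$ are independent, and the last two are standard Gaussian. Put
$$\Pi=P_\Gamma^\perp,\qquad Q=P_{XB}^\perp,\qquad \zeta=\Pi Xb,\qquad Z=\|\zeta\|^2,$$
with $\Pi=I$ if $k=1$. Then
$$\omega=\langle\zeta,y\rangle/Z,\qquad \omega'=\Gamma^\dagger(y-\omega Xb),\qquad y^\perp=Qy .$$
Also $\|y\|=O_*(\sqrt m)$ and $\|\Gamma^\dagger\|=O_*(m^{-1/2})$.

*Blind clients.* Here $Xb=s\gamma$ and $Xu=\bar s\gamma$. Hence $QXu=0$ and $A=0$. Since $\zeta=s\Pi\gamma$, we have $\omega=O_*(1/s)$ and $\|\omega Xb\|=O_*(\sqrt m)$. This proves (a) for blind clients. If the client is also aligned, then $y=z$, and
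$$ms^2U\overset{\mathrm{law}}=\sigma^4\,\chi^2_1\,\chi^2_{m-k}/\chi^2_{m-k+1}\tag{2}$$
with independent factors. This gives the first claim of (c).

*Clients that are not blind.* Condition on $\xi\ne0$. Let $\rho=\|\Pi\xi\|$. Let $\gamma_1$ be the component of $\Pi\gamma$ along $\Pi\xi$, and let $h$ be the norm of the remainder. Then $\rho$, $\gamma_1\sim\mathcal N(0,1)$ and $h^2\sim\chi^2_{m-k}$ are independent. Moreover,
$$Z=(\bar s\rho+s\gamma_1)^2+s^2h^2\ge\max\Big\{\frac{\bar s^2\rho^2h^2}{h^2+\gamma_1^2},\,s^2h^2\Big\},\qquad \|QXu\|^2=\frac{\rho^2h^2}Z .$$
The last identity holds because the pairs $(\Pi Xb,\Pi Xu)$ and $(\Pi\xi,\Pi\gamma)$ span parallelograms of equal area.

We have $3\le\|\xi\|^2\le3m$, and $\|\xi\|^2<m/2$ has exponentially small probability. The ratio $\rho^2/\|\xi\|^2$ is distributed as the fraction of the squared norm of a standard Gaussian vector in $\mathbb R^m$ carried by $m-k+1$ coordinates. It follows that $\rho^2/m$, $h^2/m$, $Z/m$ and their reciprocals are $O_*(1)$. They all tend to one in probability, uniformly in $s$. In particular, $\omega$ and $\|\omega'\|$ are $O_*(1)$. With (2), this gives the bound on $\mathbb EU$.

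For an aligned client, $\xi=\bar sXb-sXu$ yields
$$\omega=\frac{\pm\sqrt k\,\rho(\bar s\rho+s\gamma_1)+\langle\zeta,z\rangle}Z,\qquad \langle Xu,y^\perp\rangle=\mp\sqrt k\,s\frac{\rho^2h^2}Z+\langle QXu,z\rangle .$$
Thus $A=O_*(s+m^{-1/2})$. Given $X$, the two noise terms are independent, because $\zeta\perp QXu$. Therefore
$$\mathbb E[A\mid X]=ks\,\frac{\rho^3h^2(\bar s\rho+s\gamma_1)}{mZ^2}.$$
Uniform integrability and $p\to0$ give (b) for aligned clients.

For any other client, put $a=\langle\theta,v\rangle$. Modulo the columns of $\Gamma$, we have $y=a\gamma+z'$. Here $z'$ is isotropic Gaussian with variance at most $k+\sigma^2$, and is independent of $(\xi,\gamma,\Gamma)$. Hence
$$\omega=\frac{a\big(\bar s\rho\gamma_1+s(\gamma_1^2+h^2)\big)+\langle\zeta,z'\rangle}Z,\qquad \langle Xu,y^\perp\rangle=a\bar s\frac{\rho^2h^2}Z+\langle QXu,z'\rangle .$$
These are $O_*(s+m^{-1/2})$ and $O_*(m)$ respectively, which completes (a). Also
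$$\mathbb E[A\mid\xi,\gamma,\Gamma]=-\frac{a^2\bar s^2\rho^3h^2\gamma_1}{mZ^2}-\frac{a^2\bar ss\,\rho^2h^2(\gamma_1^2+h^2)}{mZ^2}.$$
The second term is nonpositive and is $O_*(s)$. Replacing $\gamma_1$ by $-\gamma_1$ changes $Z$ by at most $4s\rho|\gamma_1|$, and so changes $Z^{-2}$ by $O_*(sm^{-5/2})$. By symmetry, the first term has expectation $O(s/m)$. This completes (b).

*Negative moments.* Consider an aligned client, blind or not. Given $X$, the variables $\omega$ and $y^\perp$ are independent. The first is Gaussian with variance $\sigma^2/Z$, and $\|y^\perp\|^2$ stochastically dominates $\sigma^2\chi^2_{m-k}$. Hence
$$\mathbb E|\omega|^{-1/2}\le C\,\mathbb EZ^{1/4}\le Cm^{1/4},\qquad \mathbb EU^{-1/8}\le C\,\mathbb E|\omega|^{-1/4}\le Cm^{1/8}.$$

Now let $s\le m^{-1/2}$. If the client is not blind, then $\omega=\pm\sqrt k\,\bar s+O_*(m^{-1/2})$. So $\mathbb P(|\omega|\le1/2)\le p+C/m$. Cauchy–Schwarz gives $\mathbb E|\omega|^{-1/4}\le2^{1/4}+Cm^{1/8-1/2}\le C$. ∎

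Now fix an admissible round. Write $G=[g,G']$ and $A=\langle u,g\rangle=\frac1n\sum A_i$. Define
$$\alpha=\frac{\eta\bar sA}s,\qquad Y=\frac{\eta^2\bar s^2\|g-Au\|^2}{s^2},\qquad D=(1-\alpha)^2+Y,$$
$$L=\frac{\eta^2\bar s^2d}{nms^2},\qquad J=\eta^2\|G'\|_F^2,\qquad W=Y^{-2}\mathbf 1\{\alpha>1/2\}.$$
Here $\alpha$ is the relative step towards $e_1$, and $Y$ is the squared relative step in the other directions. If $s=1$, then $\alpha=Y=0$ and we set $W=0$. With $s_+=s(B^+)$, Lemma A.1 applied to $e_1$ gives
$$\frac1{s_+^2}\le\frac{1+\eta^2\|G\|_F^2}{s^2D}.\tag{3}$$

**Lemma A.3.**

*(a) We have $\mathbb E\alpha\le1/4$, $|\mathbb E\alpha|\le C\eta$, and $\alpha-\mathbb E\alpha=O_*\big(\sqrt{L/d}\,(1+s\sqrt m)\big)$.*

*(b) Both $\|G'\|_F^2$ and $s^2\|g\|^2$ are $O_*(1+d/(nm))$.*

*(c) There are independent variables $\chi\sim\chi^2_{d-2k}$ and $K$ with*
$$Y\ge\frac{cL}{nms^2}\cdot\frac\chi d\cdot K,$$
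*where $K$ stochastically dominates a binomial variable of mean at least $cnp$.*

*(d) We always have $\|W\|_{L^2}\le Cm^4$. If $s\le m^{-1/2}$, then $\|1/Y\|_{L^8}\le C/L$ and $\|W\|_{L^2}\le C\min\{d^{-2},Ld^{-3}\}$.*

*Proof.* The number $n_1$ of aligned participants satisfies $64\le\mu n/k\le n_1\le\|\Sigma_{\mathcal I}\|n/k$.

(a) Lemma A.2(b) gives $-Cs\le\mathbb EA\le2\|\Sigma_{\mathcal I}\|s$. The fluctuation bound follows from Lemma A.2(a) and the Marcinkiewicz–Zygmund inequality.

(b) Let $\mathcal V$ be the span of the columns of $B$ and $B^*$. It contains $u$ and has dimension at most $2k$. Since $\|X_iP_{\mathcal V}\|=O_*(\sqrt m)$, Lemma A.2(a) shows that $P_{\mathcal V}G'$ and $sP_{\mathcal V}g$ have norm $O_*(1)$.

On $\mathcal V^\perp$ the features are standard Gaussian, and are independent of all $\hat w_i$ and $y_i^\perp$. Condition on these. In an orthonormal basis of $\mathcal V^\perp$, the rows of $G$ are then independent centered Gaussians with covariance
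$$\frac1{(nm)^2}\sum_i\|y_i^\perp\|^2\hat w_i\hat w_i^\top .$$
Together with Lemma A.2(a), this proves (b).

(c) The same description gives
$$Y\ge L\cdot\frac\chi d\cdot\frac1n\sum_{i\text{ aligned}}U_i,\tag{4}$$
with $\chi$ independent of the $U_i$. Let $K$ count the aligned clients with $U_i\ge c/(ms^2)$, and apply Lemma A.2(c).

(d) The AM–GM inequality, independence and Jensen's inequality give
$$\mathbb E\Big(\frac1{n_1}\sum_{i\text{ aligned}}U_i\Big)^{-8}\le\prod_{i\text{ aligned}}\mathbb EU_i^{-8/n_1}\le\max_{i\text{ aligned}}\big(\mathbb EU_i^{-1/8}\big)^{64}.$$
By (4), $\|1/Y\|_{L^8}\le Cm/L$ in general, and $\|1/Y\|_{L^8}\le C/L$ if $s\le m^{-1/2}$. Next,
$$\|W\|_{L^2}\le\|1/Y\|_{L^8}^2\;\mathbb P(\alpha-\mathbb E\alpha>1/4)^{1/4}.$$
The claims follow from (a) and Markov's inequality with moments of order $16$ and $24$. ∎

The next lemma is the main estimate. Its right side does not involve the step size.

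**Lemma A.4.** *Every admissible round satisfies*
$$\mathbb Es_+^{-4}\le s^{-4}+\frac{Cnm^2}{dp}.$$

*Proof.* Suppose first that $s>m^{-1/2}$. We have $D^{-2}\le16+W$. So (3) and Lemma A.3 give $\mathbb Es_+^{-4}\le Cm^6(m+d)^2$. This is at most $C/(dp)$, because $d\le p^{-1/4}$.

Now let $s\le m^{-1/2}$. Put $R=s^4/s_+^4$ and $\nu=nm^2s^4/(dp)$. We must show that $\mathbb ER\le1+C\nu$. From (3), $\bar s^2\ge1/2$ and $\alpha^2+Y\le2D+2$, we obtain
$$\sqrt R\le\frac{1+J+2s^2(\alpha^2+Y)}D\le4s^2+\frac{2+J}D.\tag{5}$$

By Lemma A.3(b), $J=O_*(\eta^2+L/m)$. Since $D\ge Y$, we get $\|\sqrt R\|_{L^2}\le C(1/m+1/L)$. Thus $\mathbb ER\le1$ when $L$ exceeds a constant $L_0$. Assume from now on that $L\le L_0$, so that $J=O_*(1)$. Put
$$\varphi=\mathbb E\frac1{1+Y}.$$
Jensen's inequality, applied to the concave map $x\mapsto x/(1+x)$ at $x=1/Y$, gives
$$\varphi\le\frac1{1+cL}.\tag{6}$$

*Step 1: small $\varphi$.* We have $D^{-2}\le16(1+Y)^{-2}+W$. By (5) and Cauchy–Schwarz,
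$$\mathbb ER\le32m^{-2}+C(\sqrt\varphi+d^{-2}).$$
Hence $\mathbb ER\le1$ if $\varphi$ is at most a constant $\varphi_0>0$. Assume from now on that $\varphi>\varphi_0$.

*Step 2: a local expansion.* Let $R_0=(1+2s^2(\alpha^2+Y))^2/D^2$, so that $R\le(1+J)^2R_0$. We claim that, for an absolute constant $c_1>0$,
$$R_0\le1+4\alpha+C\alpha^2-c_1\frac Y{1+Y}+8W.\tag{7}$$

If $|\alpha|\le1/2$, then $R_0$ decreases in $Y$, with derivative at most $-c_1$ on $[0,1]$. At $Y=0$ it is at most $1+4\alpha+C\alpha^2$, by Taylor's theorem. This gives (7).

If $|\alpha|>1/2$, use $\sqrt{R_0}\le4s^2+2/D$. This yields $R_0\le1$ for $\alpha<-1/2$, and $R_0\le1+8W$ for $\alpha>1/2$. In both cases (7) holds once $C$ is large enough that $4\alpha+C\alpha^2\ge c_1$.

The same bound on $\sqrt{R_0}$ gives $R_0\le C+8W$ everywhere. Therefore $\mathbb E(R-R_0)\le C\|2J+J^2\|_{L^2}\le C(\eta^2+L/m)$. Taking expectations in (7), we get
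$$\mathbb ER\le1+C\eta+CL\Big(\frac1d+\frac1m\Big)-c_1(1-\varphi).$$
By (6), $1-\varphi\ge cL/(1+cL_0)$. None of these constants depends on $d$ or $m$. For large $d_0$ and $m_0$ we conclude that
$$\mathbb ER\le1+C\eta-\frac{c_1}2(1-\varphi).\tag{8}$$

*Step 3: noise exceeds drift.* Let $M\ge1$ be a large constant. If $\eta\le M^3\nu$, then (8) finishes the proof. Otherwise,
$$\Big(\frac L\eta\Big)^2\frac{np}\eta=\frac{\bar s^4d\,\eta}\nu>M^3 .$$
So $L\ge M\eta$ or $np\ge M\eta$. We show that in both cases
$$\varphi\le\frac1{1+cM\eta}.\tag{9}$$

In the first case this follows from (6). In the second, apply Jensen's inequality to $1/\chi$ in Lemma A.3(c). This gives $\varphi\le\mathbb E(1+aK)^{-1}$ with $a=cL/(nms^2)$. We may take $K$ to be binomial with mean $\bar K\ge cnp$. Then
$$\bar K\ge cM\eta,\qquad a\bar K\ge c\eta^2/\nu\ge cM\eta .$$
Let $K'$ be the binomial variable with one trial fewer. Size-biasing and Jensen's inequality give
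$$\mathbb E\frac{aK}{1+aK}=a\bar K\,\mathbb E\frac1{1+a+aK'}\ge\frac{a\bar K}{1+a+a\bar K}.$$
Thus $\varphi\le(1+\frac12\min\{\bar K,a\bar K\})^{-1}$, which proves (9).

Finally, (9) implies $1-\varphi\ge cM\eta\varphi\ge cM\varphi_0\eta$. For large $M$, (8) gives $\mathbb ER\le1$. ∎

**Proof of Theorem 4.2.** Stop the schedule before the first round that would exceed $S$ client updates. Let $S_t$ be the number of updates used in the first $t$ rounds. By Lemma A.4,
$$s(B^t)^{-4}+\frac{Cm^2(S-S_t)}{dp}$$
is a nonnegative supermartingale. If $\operatorname{dist}(B^t,B^*)\le\epsilon$, its value is at least $\epsilon^{-4}$. The maximal inequality for nonnegative supermartingales gives the result. ∎

**Proof of Theorem 4.1.** Let $r=(dp/(m^2n))^{1/4}$, so that $r\le m^{-1/2}$. If $s\ge r$, then Lemma A.3(a) gives
$$\mathbb P(\alpha>1/2)\le\frac C{nms^2}+\frac Cn\le\frac C{\sqrt{np}},$$
which is at most $\delta/2$ when $np$ is large. Outside this event, $D\ge1/4$.

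If $s>m^{-1/2}$, then on $\{\alpha\le1/2\}$ the right side of (3) is $O_*(m(m+d))$. Also $m(m+d)\le Cmp^{-1/2}\le Cr^{-2}$. Markov's inequality finishes this case.

If $s\le m^{-1/2}$, then (5) gives $s_+^{-2}\le4+(2+J)/(s^2D)$. Here $J=O_*(1)$, because $n\ge d$. So it suffices to show that $s^2D\ge cr^2$ with probability at least $1-\delta/2$. For $s\ge r$ this was shown above.

For $s<r$, the events $K\ge cnp$ and $\chi\ge cd$ hold together with probability at least $1-\delta/2$. On them, Lemma A.3(c) gives $s^2D\ge s^2Y\ge c\eta^2r^4/s^2\ge cr^2$. ∎

## Appendix B: Upper Bounds and the Threshold

In Lemmas B.1–B.3 the design is any distribution satisfying Assumption 2.1. The first lemma explains the constant $2/3$.

**Lemma B.1.** *Fix $j$ and $\iota\in(0,1/3)$. There are $\ell\in(0,1/2]$ and $\Lambda$ such that, for every orthonormal $B\in\mathbb R^{d\times j}$, with probability at least $1-C(2/3+\iota)^m$,*
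$$\ell mI\preceq B^\top X^\top XB\preceq\Lambda^2mI .$$

*Proof.* For a unit vector $a$, let $V=\langle x,Ba\rangle$. Comparing the terms of order $t^4$ in $\mathbb E\cosh(tV)\le e^{t^2/2}$ gives $\mathbb EV^4\le3$. By the Paley–Zygmund inequality, $\mathbb P(V^2>t)\ge(1-t)^2/3$ for $t\in(0,1)$. Choosing $t$ small and then $\lambda$ large, we obtain
$$\mathbb Ee^{-\lambda V^2}\le1-\frac{(1-t)^2}3+e^{-\lambda t}\le\frac23+\frac\iota2 .$$
For small $\ell$, Chernoff's bound gives
$$\mathbb P(\|XBa\|^2\le4\ell m)\le\big(e^{4\lambda\ell}(2/3+\iota/2)\big)^m\le(2/3+\iota)^m .$$

For large $\Lambda$, the norm bound for sub-Gaussian matrices gives $\mathbb P(\|XB\|>\Lambda\sqrt m)\le2^{1-m}$ [15, Theorem 4.6.1]. Take a union bound over a $(\sqrt\ell/\Lambda)$-net of the unit sphere in $\mathbb R^j$. ∎

Put $\Delta=P_B^\perp B^*$, $H=B^\top B^*$ and $f=\|\Delta\|_F^2$. By Lemma A.1, the next value of $f$ is at most $\|\Delta+\eta GH\|_F^2$.

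**Lemma B.2.** *Fix a guard $\ell$. If $m\ge m_0$ and $f\le1/2$, then every admissible guarded round satisfies*
$$\|\Delta+\eta(\mathbb EG)H\|_F\le(1-\eta\mu/4)\sqrt f\tag{10}$$
*and $\mathbb E\|G-\mathbb EG\|_F^2\le Cd/(nm)$.*

*Proof.* Consider one client. Put $a=B^\top\theta$, $\theta^\perp=P_B^\perp\theta$ and $Q=P_{XB}^\perp$. Let $\phi\perp B$ be a unit vector. If the guard is passed, then
$$\phi^\top G_i=-\frac{\langle X\phi,QX\theta^\perp\rangle+\langle QX\phi,z\rangle}m\;\big(a+(XB)^\dagger X\theta^\perp+(XB)^\dagger z\big)^\top .$$

By isotropy, $\langle X\phi,X\theta^\perp\rangle/m-\langle\phi,\theta^\perp\rangle$ and $B^\top X^\top X\theta^\perp/m$ are averages of independent centered sub-exponential terms. Both are $O_*(\|\theta^\perp\|/\sqrt m)$. Likewise $B^\top X^\top X\phi/m=O_*(m^{-1/2})$. On the guard event the inverse of $B^\top X^\top XB/m$ has norm at most $1/\ell$, so
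$$\frac{\langle X\phi,QX\theta^\perp\rangle}m-\langle\phi,\theta^\perp\rangle\qquad\text{and}\qquad(XB)^\dagger X\theta^\perp$$
are $O_*(\|\theta^\perp\|/\sqrt m)$ there.

Given $X$, the terms $\langle QX\phi,z\rangle/m$ and $(XB)^\dagger z$ are centered and independent. On the guard event both are $O_*(m^{-1/2})$. The guard fails with probability at most $C/m$, by Chebyshev's inequality. Consequently,
$$\|\phi^\top(\mathbb EG_i+\theta^\perp a^\top)\|\le\frac{C\|\theta^\perp\|}{\sqrt m},\qquad \mathbb E\|\phi^\top(G_i+\theta^\perp a^\top)\|^2\le\frac Cm .$$
Sum the second bound over an orthonormal basis of the complement of $B$, and use independence across clients. This gives the variance bound.

The first bound controls an operator norm. Since $G$ has $k$ columns and $\|\theta^\perp\|^2\le kf$, it gives
$$\|\mathbb EG+\Delta\Sigma_{\mathcal I}H^\top\|_F\le C\sqrt{f/m}.$$

Let $M=\Delta^\top\Delta$. Then $M\preceq I/2$ and $H^\top H=I-M$, so
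$$\|\Delta-\eta\Delta\Sigma_{\mathcal I}(I-M)\|_F^2\le f-\eta(1-\eta\|\Sigma_{\mathcal I}\|)\operatorname{tr}(\Sigma_{\mathcal I}M)\le(1-\tfrac78\eta\mu)f .$$
The left side of (10) is therefore at most $(1-\frac7{16}\eta\mu+C\eta/\sqrt m)\sqrt f$. This proves (10) for $m\ge m_0$. ∎

**Lemma B.3.** *Let $f_0\le1/4$ and use a constant step size. Stop the iteration when $f_t>1/2$, or at any earlier stopping time. Suppose that each executed round $t\le T$ satisfies (10) and has conditional gradient variance at most a deterministic $v_t$.*

*Then the probability of stopping because $f_t>1/2$ is at most $C\eta^2\sum_tv_t$. Moreover, $F_t=\mathbb E[f_t;\text{ round }t\text{ is executed}]$, with $F_0=f_0$, satisfies*
$$F_t\le(1-\eta\mu/4)F_{t-1}+\eta^2v_t .$$

*Proof.* Expanding the square gives
$$f_t\le(1-\eta\mu/4)f_{t-1}+M_t+\eta^2\|G-\mathbb EG\|_F^2,$$
where $M_t$ is a martingale difference with conditional variance at most $2\eta^2v_t$. This proves the recursion. For $f_t$ to exceed $1/2$, a partial sum of the $M_t$ or of the last terms must exceed $1/8$. Apply Doob's inequality to the former and Markov's inequality to the latter. ∎

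**Proof of Theorem 4.3.** The $n$-th smallest computation time has mean $\sum_{j=0}^{n-1}1/(N-j)$. This is at most $1$ for $n\le N/2$, and is always at most $1+\ln N$. There are $O(\log N)$ rounds, and at most $2\tau$ of them use more than $N/2$ clients. So the expected time is $O(\log N)$.

(a) Condition on the speeds, and apply Lemma B.3 with $v_t=Cd/(mn_t)$, where $n_t$ is the number of clients in round $t$. Since $n_0\ge d$, we have $\sum_tv_t\le C/m$.

Every block of $\tau$ rounds contracts the recursion by a factor of at least four, while the number of clients at most doubles. So the noise contributes at most $Cd/(mN)$ to the final value $F_T$. The initial error contributes at most $(d/N)^2$. Markov's inequality at level $\epsilon_N^2=d/N$ proves (a).

(b) Take $\ell$ from Lemma B.1 with $j=k$, and run the guarded and unguarded algorithms on the same batches. They agree until some guard fails. There are at most $CN\log N$ client updates, so a union bound proves (b). ∎

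**Proof of Corollary 4.4.** We have $p=\Theta(N^{-\beta})$, and (1) holds for large $N$. Part (a) is Theorem 4.3(b) with $\iota$ small.

For (b), apply Theorem 4.1 to the last round, which uses all $N$ clients. We must check that $s>0$ before that round. By Lemma A.4, a positive $s$ stays positive almost surely. If $s=0$ before the preceding round, take $b=e_1$. Unless all its participants are blind, $g$ then has a nondegenerate Gaussian component in $\mathcal V^\perp$, and Lemma A.1 gives $s_+>0$. The exceptional probability is at most $p^{N/2}$.

For (c), note that $T$ rounds use at most $NT$ updates and take time at least $\mathcal CT$. By Theorem 4.2, the probability of success within $T$ rounds is at most $o(1)+Cm^2dT/(Np)$. This proves the lower bound.

It remains to show that the exponent is exact for $k=1$. Here $f=s^2$ and we may take $\mu=1$. The component of $G$ in $\mathcal V^\perp$ is centered, so Lemma A.2(b) gives $\mathbb EG=s(\bar s+o(1))u$. Hence the unguarded update satisfies (10) when $s^2\le1/2$. By Lemma A.2 and the covariance formula in Lemma A.3, its variance with $N$ clients is at most $C\epsilon_N^2(1+p/s^2)$.

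Fix a small $\gamma>0$. Use all clients, with
$$\eta=N^{\beta-1-3\gamma},\qquad T=\lceil8\ln N/\eta\rceil .$$
By Theorem 4.2, the probability that $s$ falls below $\epsilon_NN^{-\gamma}$ within $T$ rounds is at most $o(1)+N^{-\gamma+o(1)}$. Until that happens, the variance is at most $v=\epsilon_N^2N^{1-\beta+2\gamma+o(1)}$.

Thus $\eta v=o(\epsilon_N^2)$ and $T\eta^2v=o(1)$. Lemma B.3 gives $F_T\le N^{-2}+4\eta v=o(\epsilon_N^2)$. So the final error is at most $\epsilon_N$ with probability tending to one. The time is $N^{1-\beta+3\gamma+o(1)}$, and $\gamma$ was arbitrary. ∎

## Appendix C: The Rate of Least Squares

In this appendix, all constants, including those in $O_*$, may depend on $d$.

**Proof of Theorem 4.6(a).** Call a client *good* if its batch satisfies the conclusion of Lemma B.1 with $B=I_d$. By Markov's inequality, with probability at least $1-\delta/2$ the number $N_b$ of other clients satisfies
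$$N_b\le C(2/3+\iota)^mN\le\mu N/(2k).$$

Let $P(B)$ be the block diagonal matrix with blocks $P_{X_iB}$. Stack the vectors $X_i\theta_i$ into $\bar y$ and the noise vectors into $z$. Put $\mathcal S(B)=\|(I-P(B))\bar y\|^2$. The good clients alone give
$$\mathcal S(B)\ge\ell m\sum_{i\text{ good}}\|P_B^\perp\theta_i\|^2\ge cmN\operatorname{dist}(B,B^*)^2.\tag{11}$$

*A comparison point.* Condition on the features. The matrices $B$ that maximize the rank of every $X_iB$ are dense. Choose one, $B^\circ$, with $\mathcal S(B^\circ)\le1$ and $\operatorname{dist}(B^\circ,B^*)\le1/N$. Put $E(B)=P(B)-P(B^\circ)$. Then $\operatorname{tr}E(B)\le0$ for all $B$.

For a good client, $X_i$ has bounded condition number, so its block of $E(B)$ has Frobenius norm at most $C\operatorname{dist}(B,B^\circ)$. Every block has squared Frobenius norm at most $2k$. By (11),
$$\|E(B)\|_F^2\le C(\mathcal S(B)+1+N_b),\qquad \|E(B)\bar y\|\le\sqrt{\mathcal S(B)}+1.\tag{12}$$

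*A net.* We use the following bound [16]: $q\ge D\ge2$ real polynomials of degree at most $a$ in $D$ variables have at most $(Caq/D)^D$ sign patterns in $\{-,0,+\}^q$.

If a submatrix $V$ of the columns of $X_iB$ is a basis for their span, then $P_{X_iB}=V(V^\top V)^{-1}V^\top$. Each entry of this matrix has the form $\pi(B)/\det(V^\top V)$, where both polynomials have degree at most $2k$ in $B$.

Consider the polynomials $\det(V^\top V)$ and $\pi-t\det(V^\top V)$, over all clients, column subsets and entries, and all $t$ in a grid of mesh $N^{-7}$ in $[-1,1]$. Their signs determine every entry of $P(B)$ to within $N^{-7}$. Choosing one $B$ for each sign pattern gives an $N^{-5}$-net of $\{P(B)\}$ in Frobenius norm. It has at most $N^C$ points.

*Uniform noise bounds.* Apply the Gaussian tail bound and the Hanson–Wright inequality [15, Theorem 6.2.1] at each net point. Use $\operatorname{tr}E(B)\le0$ and $\|E(B)\|\le1$. Pass to all $B$ on the event $\|\bar y\|^2+\|z\|^2\le N^3$. With overall probability $1-O(1/N)$, every $B$ then satisfies
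$$|\langle E(B)\bar y,z\rangle|\le C\sqrt{\log N}\,(\|E(B)\bar y\|+1),\qquad z^\top E(B)z\le C\big(\sqrt{\log N}\,\|E(B)\|_F+\log N\big).$$

*Conclusion.* We have
$$\mathcal L(B)-\mathcal L(B^\circ)=\mathcal S(B)-\mathcal S(B^\circ)-2\langle E(B)\bar y,z\rangle-z^\top E(B)z .$$
For a least-squares solution the left side is at most one. With (12), this gives
$$\mathcal S(\hat B)\le C\log N+C\sqrt{\log N}\Big(\sqrt{\mathcal S(\hat B)}+\sqrt{N_b}\Big).$$
Hence $\mathcal S(\hat B)\le C(\log N+\sqrt{N_b\log N})$, and (11) finishes the proof. ∎

**Proof of Theorem 4.6(b).** Let $r=(p/N)^{1/4}$ and
$$B^*=\big[\sqrt{1-r^2}\,e_1+re_{k+1},\,e_2,\dots,e_k\big].$$
Let $B_\perp^*$ be an orthonormal basis of its complement. Regard $\mathcal L=\sum_i\mathcal L_i$ as a function of $\Delta$ through the chart $B(\Delta)=B^*+B_\perp^*\Delta$, on the ball $\Omega=\{\|\Delta\|_F\le r/2\}$. We bound the Hessian from above on $\Omega$, and the gradient from below at $0$.

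*The Hessian.* Let $\kappa_i=\sup_\Omega\|X_i\|/\sigma_{\min}(X_iB(\Delta))$. Write $X_i=[\xi,\Gamma]$, where $\Gamma$ is the Gaussian block.

On $\Omega$ we have $\|P_{B(\Delta)}^\perp e_1\|\ge r/2$. For a blind client it follows that $\sigma_{\min}(X_iB(\Delta))\ge r\sigma_{\min}(\Gamma)/2$, and so $\kappa_i=O_*(1/r)$.

For any other client, put $\rho=\|P_\Gamma^\perp\xi\|$. As in Lemma A.2,
$$\|X_i^\dagger\|\le1/\rho+\|\Gamma^\dagger\|(1+\|\xi\|/\rho)=O_*(m^{-1/2}),$$
and so $\kappa_i=O_*(1)$. In particular, $\mathcal L$ is almost surely smooth on $\Omega$.

The $j$-th derivative of $V\mapsto P_V$ has norm at most $C_j\sigma_{\min}(V)^{-j}$. To see this, right-multiply to make $V$ orthonormal, and expand the inverse Gram matrix in a Neumann series. Consequently,
$$\mathbb E\sup_\Omega\|\nabla^j\mathcal L_i\|^2\le C_j\,\mathbb E\big[\|y_i\|^4\kappa_i^{2j}\big]\le C_jm^2(1+pr^{-2j}).$$
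This also justifies differentiating under expectations.

For smooth $F$, the Sobolev inequality on $\Omega$ states that $\sup_\Omega|F|^2\le C\sum_{j\le dk}r^{2j}\operatorname{avg}_\Omega\|\nabla^jF\|^2$. Apply it to the entries of $\nabla^2(\mathcal L-\mathbb E\mathcal L)$, and use independence across clients:
$$\mathbb E\sup_\Omega\|\nabla^2(\mathcal L-\mathbb E\mathcal L)\|^2\le CNm^2(1+p/r^4)\le CN^2m^2 .$$

For the mean, $\theta_i=B(\Delta)w_i^*-B_\perp^*\Delta w_i^*$ gives
$$\mathbb E\mathcal L_i=\sigma^2(m-k)+\mathbb E\big\|P_{X_iB(\Delta)}^\perp X_iB_\perp^*\Delta w_i^*\big\|^2 .$$
By the product rule, its Hessian has norm at most $C\,\mathbb E[\|X_i\|^2(1+r\kappa_i)^2]\le Cm$. Therefore, with probability at least $1-\delta/2$,
$$\sup_\Omega\|\nabla^2\mathcal L\|\le CNm.\tag{13}$$

*The gradient.* Move the first column of $B^*$ in the direction $e_{k+2}$. The derivative of $\mathcal L$ is
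$$-2\sum_i\omega_i\langle X_ie_{k+2},y_i^\perp\rangle,$$
where $\omega_i$ and $y_i^\perp$ are the first fitted coefficient and the residual at $B^*$. These do not depend on the Gaussian columns $X_ie_{k+2}$. So the derivative is conditionally a centered Gaussian with variance $4\sum_i\omega_i^2\|y_i^\perp\|^2$.

For a blind client, the calculation behind (2) shows that $r^2(\omega_i-w_{i1}^*)^2\|y_i^\perp\|^2\ge c$ with probability at least $1/2$. Shifting a centered Gaussian makes its absolute value stochastically larger. The same bound therefore holds with $\omega_i$ in place of $\omega_i-w_{i1}^*$.

Since $Np$ is large, with probability at least $1-\delta/4$ there are at least $cNp$ such clients. Hence, with probability at least $1-\delta/2$,
$$\|\nabla\mathcal L(0)\|\ge c\sqrt{Np}/r=cNr.\tag{14}$$

*Conclusion.* Let $\varrho=c'r/m$ with $c'$ small. By (13) and (14),
$$\|\nabla\mathcal L(\Delta)-\nabla\mathcal L(0)\|\le\tfrac12\|\nabla\mathcal L(0)\|\qquad\text{whenever }\|\Delta\|_F\le\varrho .$$
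So this ball contains no stationary point.

From any $\Delta$ with $\|\Delta\|_F\le\varrho/2$, move a distance $\varrho/2$ in the direction $-\nabla\mathcal L(0)$. This lowers $\mathcal L$ by at least
$$\varrho\|\nabla\mathcal L(0)\|/4\ge c\sqrt{Np}/m>1 .$$
So the smaller ball contains no least-squares solution. Every subspace within distance $\varrho/(4\sqrt k)$ of $B^*$ lies in the smaller ball, which completes the proof. ∎
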